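\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Distribution-Preserving Integrated Sensing and Communication: A Larger Inner Bound, Converses, and the Role of Look-Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study integrated sensing and communication over finite alphabets when the state estimate must have exactly the distribution of the state sequence and common randomness is rate-limited. We prove a single-letter inner bound that contains the bound of Chen, Oechtering, Boche, Skoglund and Luo and can be strictly larger. For a family of binary channels, at minimum distortion and zero common randomness rate, their bound gives rate zero, while the new bound gives a fraction of the Shannon capacity that can be arbitrarily close to one. The new bound is the capacity region for causal estimators if the encoder's side information is absent, is known to the receiver, or is included in the distribution constraint. For unrestricted estimators, with side information absent or known to the receiver, we determine the least common randomness rate that supports the largest communication rate at each distortion. Finally, for every $k$ we give a channel on which the $k$-letter version of the bound is not tight for unrestricted estimators.
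\end{abstract}

\section{introduction}
In integrated sensing and communication (ISAC), a transmitter uses one signal both to send a message and to probe the channel state. If the state estimates are later used in place of true samples of the environment, they should have the right statistics as well as low distortion. This requirement restricts the channel code, because the structure of the codebook can show up in the estimates.

The capacity-distortion tradeoff without a distribution constraint was found in \cite{akwc}, where symbolwise estimation is optimal. Source coding with a prescribed output distribution and limited common randomness was studied in \cite{saldi,wagner,hamdi}. Chen, Oechtering, Boche, Skoglund and Luo \cite{chen} introduced distribution-preserving ISAC. Their main result \cite[Theorem 1]{chen} is an inner bound on the tradeoff between communication rate, common randomness (CR) rate and distortion. Their converses cover deterministic main channels and, under a stricter distribution constraint, deterministic encoders with causal side information. They give no lower bound on the CR rate for stochastic encoders.

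The closest related problems are stealth communication \cite{hou,yutan} and covert communication with state information \cite{lee,zivari}. The inner bound in \cite[Theorem 4]{lee} has the same form as that of \cite{chen} and is tight for long keys, and \cite{zivari} treats keyless communication, including a state known at both ends. In those problems a fixed memoryless channel produces the constrained sequence. Here the estimator produces it, and the estimator is part of the design and may have memory.

This paper makes four contributions, all for finite alphabets.
\begin{itemize}
\item We enlarge the inner bound of \cite{chen} by letting the estimator depend on the auxiliary codeword. The larger region is achieved by an estimator that is causal in the feedback, for every distortion measure (Theorem \ref{th:inner}). The gain can be almost the whole Shannon capacity (Proposition \ref{pr:example}).
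\item We prove a matching converse for causal estimators at every CR rate, under a condition on the encoder's side information (Theorem \ref{th:causal}). The condition holds if that information is absent, is known to the receiver, or is included in the distribution constraint.
\item For unrestricted estimators, with side information absent or known to the receiver, we find the exact CR rate needed for the largest communication rate at each distortion (Theorem \ref{th:general}).
\item We show that neither assumption of Theorem \ref{th:causal} can be dropped. In particular, no fixed number of letters makes the formula tight for all channels when the estimator is unrestricted (Theorem \ref{th:look} and Example \ref{ex:side}).
\end{itemize}
We do not obtain a single-letter description of the whole region for unrestricted estimators.

\section{model and results}
All alphabets are finite and logarithms are natural. We write $\|P-Q\|=\frac12\sum_a|P(a)-Q(a)|$, $\KL$ for relative entropy, and $[t]^+=\max\{t,0\}$. The pairs $(S_{e,i},S_i)$ of side information and state are i.i.d. with law $P_{S_eS}$, where $P_{S_e}$ has full support. The memoryless channel $P_{YZ|XS}$ gives $Y$ to the receiver and the feedback $Z$ to the estimator. The distortion measure $d:\mathcal S\times\mathcal S\to[0,d_{\max}]$ is arbitrary, and $d(s^n,\hat s^n)=\frac1n\sum_id(s_i,\hat s_i)$.

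Fix a function $B=b(S_e)$. We require the estimate to reproduce the joint law of the state and $B$. The model of \cite[Theorem 1]{chen} is the case of constant $B$. The choice $B=S_e$ gives the stricter constraint of \cite[Theorem 2]{chen}.

\begin{definition}
A code of length $n$ consists of
\begin{itemize}
\item a message $M$ and common randomness $\Gamma$, uniform on finite sets $\cM$ and $\cG$, independent of each other and of $(S_e^n,S^n)$;
\item a stochastic encoder from $(M,\Gamma,S_e^n)$ to $X^n$, and a decoder from $(Y^n,\Gamma)$ to $\hat M$;
\item an estimator $\hat S^n=h(\Gamma,X^n,S_e^n,Z^n,\Omega)$, where $\Omega$ is independent private randomness.
\end{itemize}
The estimator is $k$-causal if $\hat S_i$ depends on $Z^n$ only through the symbols $Z_j$ with $j\le k\lceil i/k\rceil$. It is causal if it is $1$-causal.
\end{definition}

\begin{definition}
A triple $(R,R_c,D)$ of nonnegative numbers is achievable if, for every $\epsilon>0$ and all large $n$, some code satisfies
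\begin{gather*}
\log|\cM|\ge n(R-\epsilon),\qquad \log|\cG|\le n(R_c+\epsilon),\qquad \Pr\{\hat M\ne M\}\le\epsilon,\\
\E[d(S^n,\hat S^n)]\le D+\epsilon,\qquad P_{\hat S^nB^n}=P_{SB}^n .
\end{gather*}
The capacity region $\cC$ is the set of achievable triples, and $\cC_k$ is the set of triples achievable with $k$-causal estimators.
\end{definition}
The slack $\epsilon$ makes these regions closed. The proof in \cite{chen} also uses such slack. The distribution constraint is exact.

Let $\cP$ be the set of laws
\begin{equation}\label{eq:law}
P_{S_eS}\,P_{UX|S_e}\,P_{YZ|XS}\,P_{\hat S|UXS_eZ}
\end{equation}
with $U$ finite and $P_{\hat SB}=P_{SB}$. Let $\cR$ be the set of nonnegative triples such that, for some law in $\cP$,
\begin{equation}\label{eq:region}
\begin{aligned}
R&\le I(U;Y)-I(U;S_e),\\
R_c&\ge I(U;\hat S,B)-I(U;Y),\\
D&\ge \E[d(S,\hat S)].
\end{aligned}
\end{equation}
Let $\cR_0\subseteq\cR$ be the region obtained when the last factor in \eqref{eq:law} is restricted to the form $P_{\hat S|XS_eZ}$. For constant $B$, the region $\cR_0$ is the inner bound of \cite[Theorem 1]{chen}.

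\begin{theorem}[Inner bound]\label{th:inner}
For every channel, distortion measure and function $b$,
\[
\cR\subseteq\cC_1\subseteq\cC .
\]
The regions $\cR$ and $\cR_0$ are closed, and it suffices to take $|\mathcal U|\le|\mathcal S_e|+|\mathcal S||\mathcal B|+|\mathcal Y|$.
\end{theorem}

Given $(X,S_e,Z)$, the variable $U$ says nothing about $S$, so it does not help to estimate the state. It does let the estimator cancel the bias that a codeword creates in the estimates. This lowers $I(U;\hat S,B)$, which is the codebook rate needed to preserve the distribution.

\emph{Sketch of the proof:} We use the likelihood encoder \cite{song}, as in \cite{lee,chen}. The estimator is not given the codeword, so it samples one from the posterior law given $(X^n,S_e^n)$. It then forms preliminary estimates whose law is close to the target in total variation. In \cite{saldi,chen}, such estimates are corrected by optimal transport of the whole block. We instead correct one symbol at a time, with the sequential coupling used by Marton \cite{marton}. This is causal and does not need $d$ to be a metric. The details are in Appendices \ref{app:inner} and \ref{app:coupling}.

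For $k\ge1$, let $\cR_k$ be the set of $(R,R_c,D)$ such that $(kR,kR_c,D)$ lies in the region $\cR$ of the $k$-fold product of the source and channel. Theorem \ref{th:inner} applied to this product gives
\begin{equation}\label{eq:kinner}
\cR_k\subseteq\cC_k\subseteq\cC .
\end{equation}
If $k$ does not divide $n$, the leftover positions use arbitrary inputs and estimates drawn from $P_{S|B}$.

\subsection{Causal Estimator}
Consider the following condition on the side information.
\begin{itemize}
\item[(H)] There is a function $A=a(S_e)$ such that $(A,B)$ determines $S_e$, and a fixed map recovers $A$ from $Y$ with probability one, whatever the channel input.
\end{itemize}
It holds if there is no side information. It holds with $A=S_e$ if $S_e$ is part of the receiver's output. It also holds, with constant $A$, for every source and channel if $B=S_e$.

\begin{theorem}[Capacity]\label{th:causal}
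Under (H), the capacity region for causal estimators is $\cC_1=\cR$. More generally, $\cC_k=\cR_k$ for every $k\ge1$.
\end{theorem}

\emph{Sketch of the proof:} We apply the Csisz\'ar--K\"orner sum identity \cite{ck} to $(Y^n,S_e^n)$ and to $(Y^n,(\hat S^n,B^n))$. This gives the two rate bounds in \eqref{eq:region} with two different, nested auxiliaries. Causality ensures that both have the factorization \eqref{eq:law}, and (H) ensures that one of them satisfies both bounds. A reduction from two auxiliaries to one by a case distinction also appears in \cite{lapidoth}. The proof is in Appendix \ref{app:causal}.

\subsection{Unrestricted Estimator}
Let $\mathcal Q(D)$ be the compact set of laws $P_{S_eS}P_{X|S_e}P_{YZ|XS}P_{\hat S|XS_eZ}$ with $P_{\hat SB}=P_{SB}$ and $\E[d(S,\hat S)]\le D$. Define the finite random variable
\[
T=P_{Y|XS_e}(\,\cdot\,|X,S_e).
\]
Thus $T$ is the pair $(X,S_e)$ after merging the values that the receiver cannot distinguish. When $\mathcal Q(D)\neq\emptyset$, put
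\begin{equation}\label{eq:threshold}
C(D)=\max_{\mathcal Q(D)}I(X;Y|S_e),\qquad
R_c^*(D)=\min_{\mathcal Q(D):\ I(X;Y|S_e)=C(D)}\big[I(T;\hat S,B)-I(T;Y)\big]^+ .
\end{equation}

\begin{theorem}[Capacity]\label{th:general}
(a) For every source and channel, $\cC$ is the closure of $\bigcup_{k\ge1}\cR_k$.

(b) Suppose that $S_e$ is a function of $Y$, that is, (H) holds with $A=S_e$. Then every $(R,R_c,D)\in\cC$ has $\mathcal Q(D)\ne\emptyset$ and $R\le C(D)$. Moreover, if $\mathcal Q(D)\ne\emptyset$, then
\[
(C(D),R_c,D)\in\cC\quad\Longleftrightarrow\quad R_c\ge R_c^*(D).
\]
\end{theorem}

Part (a) is a routine multi-letter formula, which we examine in Section \ref{sec:look}. Part (b) holds because, at the largest rate, the encoder's private randomness can contribute only $o(n)$ nats to $T^n$. The proof is in Appendix \ref{app:general}.

\begin{remark}
The point $(C(D),R_c^*(D),D)$ is achieved with $U=T$, so it lies in $\cR_0$. Under the assumption of part (b), the bound of \cite{chen} is therefore tight at the largest rate. The next section shows that it can be far from tight at smaller CR rates.
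\end{remark}

\section{Binary Example}\label{sec:example}
We define a family of channels with parameters $(p,\theta,\eta)$, constant $S_e$ and $B$, and Hamming distortion $d(s,\hat s)=\mathbb I\{s\ne\hat s\}$. The state is $S=(L,N)$, where $L\sim\mathrm{Bernoulli}(p)$ and $N$ is uniform on $\{\pm1\}$ and independent of $L$. The input is $X\in\{\pm1\}$. With independent randomness in each step,
\begin{itemize}
\item $Y=X$ with probability $\eta$, and otherwise $Y$ is an erasure;
\item a probe returns $G=X$ if $N=X$, and a uniform sign $G$ if $N=-X$;
\item $Z=(L,G)$, except that when $L=0$ the component $G$ is erased with probability $\theta$.
\end{itemize}
Thus $\E[G|X]=X/2$, and the Shannon capacity of the main channel is $\eta\log2$.

Given $(X,G)$, the event $N=G$ has probability $2/3$ if $G=X$ and probability $1$ if $G=-X$. If $G$ is erased, then $N$ is uniform given $(X,Z)$. For any number of letters and any input, the distortion is therefore at least
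\[
D_0=\frac{1+(1-p)\theta}{4}.
\]
Writing $\hat S_i=(\hat L_i,\hat N_i)$, equality holds if and only if, almost surely,
\begin{equation}\label{eq:map}
\hat L_i=L_i\ \text{ for all } i,\qquad \hat N_i=G_i\ \text{ whenever $G_i$ is not erased}.
\end{equation}
Let $\phi(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. This is the relative entropy of a sign with mean $t$ with respect to a uniform sign, so $\phi(1)=\log 2$ and $t^2/2\le\phi(t)\le t^2$.

\begin{proposition}\label{pr:example}
Let $p=0$, so that the state is binary. Let $0<\theta<1/3$ and $0<\eta<(1-3\theta)^2/8$.

(a) If $(R,0,D_0)\in\cR_0$, then $R=0$.

(b) The triple $\big(\eta\,\phi(\tfrac{2\theta}{1-\theta}),0,D_0\big)$ lies in $\cR$.

(c) For $D\ge D_0$, we have $C(D)=\eta\log2$ and $R_c^*(D)=\big[\phi([2-6D]^+)-\eta\log2\big]^+$. In particular, $R_c^*(D_0)>0$.
\end{proposition}

As $\theta\to1/3$, the ratio of the rate in (b) to the Shannon capacity tends to one. By (c) and Theorem \ref{th:general}, reaching the Shannon capacity itself at distortion $D_0$ requires a positive CR rate.

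\begin{proof}
Put $c=(1-3\theta)/2=2-6D_0$.

(a) For the laws defining $\cR_0$, the chain $U-X-\hat N$ is Markov. Write $\E[\hat N|X]=\rho X+\beta$. By \eqref{eq:map}, both $\rho+\beta$ and $\rho-\beta$ are at least $(1-\theta)/2-\theta=c$. Since $\E[\hat N]=0$, we have $\beta=-\rho\E[X]$, so $\rho^2\Var(X)=\rho^2-\beta^2\ge c^2$. With $m=\E[X|U]$,
\[
I(U;\hat N)=\E[\phi(\rho m+\beta)]\ge\frac{\rho^2}2\Var(m)\ge\frac{c^2}{2}\,\frac{\Var(m)}{\Var(X)}\ge\frac{c^2}2I(U;X).
\]
The last step bounds relative entropy by $\chi^2$-divergence. Now $I(U;Y)=\eta I(U;X)$ and $\eta<c^2/2$. Hence $R_c=0$ forces $I(U;X)=0$, and so $R=0$.

(b) Let $U$ be a uniform sign and let $\E[X|U]=\frac{2\theta}{1-\theta}U$. Output $\hat N=G$ if $G$ is available, and $\hat N=-U$ otherwise. Then $\E[\hat N|U]=\theta U-\theta U=0$, so $\hat N$ is uniform and independent of $U$. The distortion is $D_0$, and $I(U;Y)=\eta\phi(\frac{2\theta}{1-\theta})$.

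(c) Here $T$ is equivalent to $X$, and only the uniform input gives $I(X;Y)=\eta\log2$. For uniform $X$ and $\hat N$ we have $I(X;\hat N)=\phi(\E[X\hat N])$. The quantity $|3\E[N|X,Z]-X|$ equals $0$ if $G=X$ is observed, $4$ if $G=-X$ is observed, and $1$ if $G$ is erased. Its mean is therefore $1$. It follows that $\E[(3N-X)\hat N]\le1$, and hence $\E[X\hat N]\ge3(1-2D)-1=2-6D$.

To attain this bound, output $X$ with probability $1-\lambda$ when $G=X$ is observed, and output $-X$ in all other cases. Then $\hat N$ is uniform, the distortion is $D'=D_0+(1-\theta)\lambda/4$, and $\E[X\hat N]=2-6D'$. Choose $\lambda\in[0,1]$ with $D'=\min\{D,1/3\}$. Finally, $\phi(c)\ge c^2/2>\eta\log 2$.
\end{proof}

\section{Look-Ahead and General Side Information}\label{sec:look}
Without a distribution constraint, future feedback is useless to the estimator \cite{akwc}. With the constraint, arbitrarily long look-ahead may be needed to achieve any positive rate, even when the alphabets are fixed.

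\begin{theorem}\label{th:look}
For every $k\ge1$ there is a channel in the family of Section \ref{sec:example}, with two inputs, four states and no side information, such that

(a) if $1\le j\le k$ and $(R,0,D_0)\in\cR_j=\cC_j$, then $R=0$;

(b) $(R,0,D_0)\in\cC$ for some $R>0$.
\end{theorem}

Thus the union in Theorem \ref{th:general}(a) cannot be truncated at a level that depends only on the alphabet sizes. A phenomenon of the same kind is known for quantum capacity \cite{cubitt}.

\emph{Sketch of the proof:} The encoder places a bit in the product of $\ell$ inputs. This biases the product of the probe outputs by only $2^{-\ell}$. An estimator that sees all $\ell$ feedback symbols can cancel the bias by using erasures of probability about $2^{-\ell}$. When $\ell$ is much larger than $k$, these erasures are too rare to help a $k$-causal estimator. The proof is in Appendix \ref{app:look}.

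Condition (H) cannot be removed from Theorem \ref{th:causal} either. The next example uses the side information as a key, an idea familiar from covert communication \cite{zivari}.

\begin{example}\label{ex:side}
\upshape
Let $S=(S_e,N)$ be a pair of independent uniform signs, let $B$ be constant, and let the distortion be $\mathbb I\{N\ne\hat N\}$. Let $Z=G$ be the probe of Section \ref{sec:example}, without erasures. The output $Y$ is $(1,X)$ with probability $1/10$, $(2,S_e)$ with probability $1/10$, and an erasure otherwise.

Suppose that $(R,0,1/4)\in\cR$. Distortion $1/4$ forces $\hat N=G$, and the distribution constraint then makes $X$ uniform. Hence $I(U;\hat S)\ge\E[\phi(\E[X|U]/2)]\ge I(U;X)/8$. On the other hand, $10I(U;Y)=I(U;X)+I(U;S_e)$ and $I(U;S_e)\le I(U;Y)$, so $I(U;Y)\le I(U;X)/9$. Since $R_c=0$, we get $I(U;X)=0$ and $R=0$.

Now use the channel in pairs, and send two code symbols $U_1,U_2\in\{\pm1\}$ as $X_1=U_1S_{e,2}$ and $X_2=U_2S_{e,1}$. A leftover position carries a uniform sign. For every codeword, $X^n$ is i.i.d. uniform, and so is $G^n$. The causal estimator that pairs $G_i$ with a fresh uniform sign preserves the distribution and has distortion $1/4$. With probability $2/100$, a pair of outputs reveals one code symbol. Ordinary channel coding therefore gives $(\frac{\log2}{100},0,\frac14)\in\cC_1\setminus\cR$.
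\end{example}

\appendices
\section{coding scheme for theorem \ref{th:inner}}\label{app:inner}
We use two lemmas. The second is proved in Appendix \ref{app:coupling}.

\begin{lemma}[Soft covering \cite{cuff}]\label{le:soft}
Fix $P_{UV}$ and $r>I(U;V)$. Draw at least $e^{nr}$ codewords independently from $P_U^n$. Let $Q_{V^n}$ be the output law of the channel $P_{V|U}^n$ when its input is a uniformly chosen codeword. Then $\E\|Q_{V^n}-P_V^n\|\to0$ as $n\to\infty$.
\end{lemma}

\begin{lemma}\label{le:coupling}
Suppose that $B^n\sim P_B^n$ and $\|P_{\tilde S^nB^n}-P_{SB}^n\|\le\delta$. Then $\hat S_i$ can be generated from $(B^n,\tilde S^i)$ and fresh randomness so that $P_{\hat S^nB^n}=P_{SB}^n$ and $\Pr\{\hat S_i\ne\tilde S_i\}\le2\delta$ for every $i$.
\end{lemma}

Fix $(R,R_c,D)\in\cR$ and a law in $\cP$ satisfying \eqref{eq:region}. Fix $\epsilon>0$, with $\epsilon<R/2$ if $R>0$.

\emph{Codebook Generation:} Let
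\[
|\cM|=\lceil e^{n[R-2\epsilon]^+}\rceil,\qquad|\mathcal J|=\lceil e^{n(I(U;Y)-R+\epsilon)}\rceil,\qquad|\cG|=\lceil e^{n(R_c+2\epsilon)}\rceil .
\]
Draw codewords $u^n(m,j,\gamma)$ independently from $P_U^n$, for $(m,j,\gamma)\in\cM\times\mathcal J\times\cG$. The rate of $\mathcal J$ exceeds $I(U;S_e)$, and the total rate exceeds $I(U;\hat S,B)$, each by at least $\epsilon$. If $R>0$, the rate of $\cM\times\mathcal J$ tends to $I(U;Y)-\epsilon$.

For a fixed codebook, define an idealized law $Q$. The triple $(M,J,\Gamma)$ is uniform, $U^n=u^n(M,J,\Gamma)$, and $(S_e^n,S^n,X^n,Y^n,Z^n,\tilde S^n)$ is generated from $U^n$ by $P^n_{S_eSXYZ\hat S|U}$.

\emph{Encoding:} The encoder draws $J$ from $Q_{J|M\Gamma S_e^n}$, defined arbitrarily where the conditioning event has probability zero. It then draws $X^n$ from $P^n_{X|US_e}$. Let $\bar Q$ be the resulting law, extended by drawing $\tilde S^n$ from $P^n_{\hat S|UXS_eZ}$. The laws $Q$ and $\bar Q$ use the same kernel given $(M,\Gamma,S_e^n)$, so
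\[
\|Q-\bar Q\|=\frac1{|\cM||\cG|}\sum_{m,\gamma}\|Q_{S_e^n|M=m,\Gamma=\gamma}-P_{S_e}^n\| .
\]

\emph{Decoding:} If $R>0$, the decoder looks for the unique $(m,j)$ such that $u^n(m,j,\Gamma)$ is jointly typical with $Y^n$. If $R=0$, there is only one message.

\emph{Analysis:} The following four quantities have expectations over the codebook that tend to zero:
\[
\|Q-\bar Q\|,\qquad\|Q_{\tilde S^nB^n}-P_{SB}^n\|,\qquad Q\{\hat M\ne M\},\qquad Q\{d(S^n,\tilde S^n)>D+\epsilon\}.
\]
For the first two, use Lemma \ref{le:soft} and $P_{\hat SB}=P_{SB}$. The third is the random coding error probability for the channel $P_{Y|U}$ at a rate below $I(U;Y)$, or is zero if $R=0$. For the fourth, use the law of large numbers, since $(S^n,\tilde S^n)$ has law $P^n_{S\hat S}$ under $Q$ averaged over the codebook. Choose codebooks for which the sum $\delta_n$ of the four quantities tends to zero. Under $\bar Q$, the error probability is at most $\delta_n$, and
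\begin{equation}\label{eq:prelim}
\|\bar Q_{\tilde S^nB^n}-P_{SB}^n\|\le\delta_n,\qquad\E[d(S^n,\tilde S^n)]\le D+\epsilon+d_{\max}\delta_n .
\end{equation}

\emph{State Estimation:} Before seeing any feedback, the estimator draws $\tilde U^n$ from $\bar Q_{U^n|X^nS_e^n}$. Under $\bar Q$, the chain $U^n-(X^n,S_e^n)-(S^n,Z^n)$ is Markov. Hence $(\tilde U^n,X^n,S_e^n,S^n,Z^n)$ has the same law as $(U^n,X^n,S_e^n,S^n,Z^n)$. At time $i$, the estimator draws $\tilde S_i$ from $P_{\hat S|UXS_eZ}(\cdot|\tilde U_i,X_i,S_{e,i},Z_i)$, so \eqref{eq:prelim} holds for these symbols. It then outputs the symbol $\hat S_i$ given by Lemma \ref{le:coupling}. This estimator is causal and meets the distribution constraint exactly. Its distortion is at most $D+\epsilon+3d_{\max}\delta_n$. Since $\epsilon$ is arbitrary, $\cR\subseteq\cC_1$.

\emph{Cardinality:} Given $U=u$, the other variables in \eqref{eq:law} have a law of the form $q_{XS_e}P_{S|S_e}P_{YZ|XS}q_{\hat S|XS_eZ}$. These laws form a compact connected set. By the support lemma \cite[Appendix C]{egk}, the averages of $r$ continuous functions on such a set are preserved by some mixture of at most $r$ of its elements. We preserve $P_{S_e}$, $P_{\hat SB}$, $P_Y$ and the three numbers
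\[
H(Y|U)-H(S_e|U),\qquad H(Y|U)-H(\hat S,B|U),\qquad\E[d(S,\hat S)].
\]
This takes $r=|\mathcal S_e|+|\mathcal S||\mathcal B|+|\mathcal Y|$ functions and leaves the right-hand sides of \eqref{eq:region} unchanged. Compactness then shows that $\cR$ is closed. The same reduction, with the kernel $P_{\hat S|XS_eZ}$ held fixed, applies to $\cR_0$. \hfill$\square$

\section{proof of theorem \ref{th:causal}}\label{app:causal}
Achievability is \eqref{eq:kinner}. It suffices to prove the converse for $k=1$: condition (H) passes to the $k$-fold product, and when $k$ divides $n$, a $k$-causal estimator is causal for that product. We use the sum identity of \cite{ck} in the following form.

\begin{lemma}\label{le:sum}
Let $(W,F^n,Y^n)$ be finite random variables with $F^n$ i.i.d., and let $W_i=(W,F^{i-1},Y_{i+1}^n)$. Then
\[
I(W;Y^n)-I(W;F^n)\le\sum_{i=1}^n\big[I(W_i;Y_i)-I(W_i;F_i)\big].
\]
\end{lemma}
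\begin{proof}
We have $H(F_i|W_i)-H(Y_i|W_i)=H(F^i,Y_{i+1}^n|W)-H(F^{i-1},Y_i^n|W)$. The sum over $i$ telescopes to $H(F^n|W)-H(Y^n|W)$. Now use $H(F^n)=\sum_iH(F_i)$ and $H(Y^n)\le\sum_iH(Y_i)$.
\end{proof}

Take a sequence of codes with causal estimators for $(R,R_c,D)$, with $\epsilon\to0$ as $n\to\infty$. Fano's inequality gives $\log|\cM|=O(n)$ and
\begin{equation}\label{eq:fano}
I(M,\Gamma;Y^n)\ge I(M;Y^n|\Gamma)\ge\log|\cM|-o(n).
\end{equation}
Put $W=(M,\Gamma,A^n)$ and $F_i=(\hat S_i,B_i)$. The sequence $F^n$ is i.i.d. by the distribution constraint. Since $A^n$ is a function of $Y^n$ and $(M,\Gamma)$ is independent of $S_e^n$,
\begin{equation}\label{eq:WY}
I(W;Y^n)=H(A^n)+I(M,\Gamma;Y^n)\ge H(A^n)+\log|\cM|-o(n).
\end{equation}
Also $I(W;S_e^n)=H(A^n)$ and $I(W;F^n)\le H(W)=H(A^n)+\log|\cM|+\log|\cG|$.

\emph{Two auxiliaries:} Define
\[
V_i=(W,B^{i-1},Y_{i+1}^n),\qquad U_i=(V_i,\hat S^{i-1}).
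\]
By (H), $V_i$ is equivalent to $(W,S_e^{i-1},Y_{i+1}^n)$. Also, $U_i$ is equivalent to $(W,F^{i-1},Y_{i+1}^n)$. Applying Lemma \ref{le:sum} to $S_e^n$ and then to $F^n$ gives
\begin{align*}
\sum_i\big[I(V_i;Y_i)-I(V_i;S_{e,i})\big]&\ge\log|\cM|-o(n),\\
\sum_i\big[I(U_i;F_i)-I(U_i;Y_i)\big]&\le\log|\cG|+o(n).
\end{align*}
Let $K$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Set $V=(V_K,K)$ and $U=(U_K,K)$, and drop the subscript $K$ from the other variables. The index $K$ is independent of $S_e$, and it is also independent of $F$. Since $I(K;Y)\ge0$, we obtain
\begin{equation}\label{eq:two}
I(V;Y)-I(V;S_e)\ge R-o(1),\qquad I(U;F)-I(U;Y)\le R_c+o(1).
\end{equation}

\emph{Reduction to one auxiliary:} Note that $V$ is a function of $U$. If $I(U;Y|V)\ge I(U;S_e|V)$, the chain rule gives
\[
I(U;Y)-I(U;S_e)\ge I(V;Y)-I(V;S_e),
\]
so $U$ satisfies both bounds in \eqref{eq:two}. Otherwise, since $V$ determines $A$ and $(A,B)$ is equivalent to $S_e$,
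\[
I(U;Y|V)<I(U;S_e|V)=I(U;B|V)\le I(U;F|V).
\]
The chain rule then gives $I(V;F)-I(V;Y)\le I(U;F)-I(U;Y)$, so $V$ satisfies both bounds.

\emph{Factorization:} Let
\begin{equation}\label{eq:theta}
\Theta_i=\big(M,\Gamma,\Omega,X^n,S_e^n,(S_j,Y_j,Z_j)_{j\ne i}\big).
\end{equation}
The source and channel are memoryless, and the encoder does not use the feedback. So, given $\Theta_i$, the triple $(S_i,Y_i,Z_i)$ has law $P_{S|S_e}P_{YZ|XS}$ evaluated at $(X_i,S_{e,i})$. In particular, the law of $(S_i,Y_i)$ given $(\Theta_i,Z_i)$ depends only on $(X_i,S_{e,i},Z_i)$.

For any estimator, $\hat S_i$ is a function of $(\Theta_i,Z_i)$. For a causal estimator, $\hat S^{i-1}$ does not depend on $Z_i$, so $U_i$ and $V_i$ are functions of $\Theta_i$. This is the only use of causality. It follows that \eqref{eq:law} holds with either $U$ or $V$ as the auxiliary. Moreover, $P_{\hat SB}=P_{SB}$ and $\E[d(S,\hat S)]\le D+o(1)$.

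Thus some law in $\cP$ satisfies \eqref{eq:region} up to $o(1)$ terms. Reduce the auxiliary alphabet as in Appendix \ref{app:inner} and pass to a convergent subsequence. This gives $(R,R_c,D)\in\cR$. \hfill$\square$

\section{sequential coupling argument}\label{app:coupling}
We prove Lemma \ref{le:coupling}. For each $(b^n,\tilde s^{i-1})$ of positive probability, fix a maximal coupling of $P_{\tilde S_i|B^n\tilde S^{i-1}}(\cdot|b^n,\tilde s^{i-1})$ and $P_{S|B}(\cdot|b_i)$. Using fresh randomness, draw $\hat S_i$ from the conditional law of the second coordinate of this coupling, given that the first equals $\tilde S_i$.

The past outputs $\hat S^{i-1}$ are generated from $(B^n,\tilde S^{i-1})$ and independent randomness. Conditioning on them as well therefore does not change the law of $\tilde S_i$. Hence $\hat S_i$ has law $P_{S|B}(\cdot|B_i)$ given $(B^n,\tilde S^{i-1},\hat S^{i-1})$, and so $P_{\hat S^nB^n}=P_{SB}^n$.

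Let $\nu_i$ be the law of $(B^n,\tilde S^i)$, and let $\pi_i$ be the corresponding marginal of $P_{SB}^n$. Then $\|\nu_i-\pi_i\|\le\delta$ and $\pi_i=\pi_{i-1}P_{S|B}$. By maximality of the couplings,
\[
\Pr\{\hat S_i\ne\tilde S_i\}=\|\nu_i-\nu_{i-1}P_{S|B}\|\le\|\nu_i-\pi_i\|+\|\pi_{i-1}-\nu_{i-1}\|\le2\delta .
\]
This proves the lemma. \hfill$\square$

\section{proof of theorem \ref{th:general}}\label{app:general}
\emph{Part (a):} One inclusion follows from \eqref{eq:kinner}, since $\cC$ is closed. For the other, take a sequence of codes for $(R,R_c,D)\in\cC$ with $\epsilon\to0$. With $U=(M,\Gamma)$, the law induced by the code of length $n$ belongs to $\cP$ for the $n$-fold product. We have $I(U;S_e^n)=0$ and $I(U;\hat S^n,B^n)\le\log|\cM|+\log|\cG|$. By \eqref{eq:fano}, which does not use causality, $([R-o(1)]^+,R_c+o(1),D+o(1))\in\cR_n$.

\emph{Part (b), achievability:} Since $S_e$ is a function of $Y$, output laws that correspond to different values of $S_e$ have disjoint supports. Thus $T$ determines $S_e$, and
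\begin{equation}\label{eq:T}
I(T;S_e)=H(S_e),\qquad I(T;Y)=I(X,S_e;Y)=H(S_e)+I(X;Y|S_e).
\end{equation}
Apply Theorem \ref{th:inner} with $U=T$ and a law attaining the minimum in \eqref{eq:threshold}.

\emph{Part (b), converse:} Take a sequence of codes for $(R,R_c,D)\in\cC$ with $\epsilon\to0$. Let $P_n$ be the law of $(S_e,S,X,Y,Z,\hat S)$ at a uniformly random time. As noted after \eqref{eq:theta}, $\hat S_i$ is a function of $(\Theta_i,Z_i)$ for any estimator, so $P_n\in\mathcal Q(D+o(1))$. Pass to a subsequence along which $P_n\to P_*\in\mathcal Q(D)$. Write $I_*$ for mutual information under $P_*$.

Let $W=(M,\Gamma,S_e^n)$. The chain $W-T^n-Y^n$ is Markov, and the channel from $T^n$ to $Y^n$ is memoryless. By \eqref{eq:WY} with $A=S_e$, and by concavity and continuity of mutual information in the input law,
\begin{equation}\label{eq:gap}
nH(S_e)+\log|\cM|+I(T^n;Y^n|W)-o(n)\le I(T^n;Y^n)\le nI_*(T;Y)+o(n).
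\end{equation}
With \eqref{eq:T}, this gives $R\le I_*(X;Y|S_e)\le C(D)$.

Now let $R=C(D)$. Then $P_*$ attains $C(D)$, and \eqref{eq:gap} gives
\begin{equation}\label{eq:rigid}
I(T^n;Y^n|W)=o(n),\qquad H(W)\le nI_*(T;Y)+nR_c+o(n).
\end{equation}
Distinct values of $T$ give distinct output laws. So an input law has $I(T;Y)=0$ only if $H(T)=0$. By compactness, for each $\delta>0$ there is $\kappa<\infty$ such that $H(T)\le\delta+\kappa I(T;Y)$ for all input laws. Apply this to the law of $T_i$ given each value of $(W,Y^{i-1})$. Since $\sum_iI(T_i;Y_i|W,Y^{i-1})=I(T^n;Y^n|W)$, we get
\[
H(T^n|W)\le I(T^n;Y^n|W)+\sum_iH(T_i|W,Y^{i-1})\le n\delta+(1+\kappa)I(T^n;Y^n|W).
\]
As $\delta$ is arbitrary, \eqref{eq:rigid} gives $H(T^n|W)=o(n)$. Finally, the pairs $F_i=(\hat S_i,B_i)$ are i.i.d., so
\[
nI_*(T;\hat S,B)-o(n)\le\sum_iI(T_i;F_i)\le I(T^n;F^n)\le H(W)+H(T^n|W).
\]
By \eqref{eq:rigid}, $R_c\ge I_*(T;\hat S,B)-I_*(T;Y)$. Since also $R_c\ge0$, we conclude that $R_c\ge R_c^*(D)$. \hfill$\square$

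\section{proof of theorem \ref{th:look}}\label{app:look}
Fix $k$. For an integer $\ell$, put
\[
p=2^{-4k-1},\qquad\theta=\frac1{2^\ell+1},\qquad\delta=k4^{k+1}\theta,\qquad\eta=(1-2\delta)\frac p4 .
\]
We have $\ell\delta\to0$ as $\ell\to\infty$, and $2\log2>1$. So we can fix $\ell$ such that $\delta<1/2$ and
\begin{equation}\label{eq:ell}
(1-2\delta)^\ell(1-2^{-\ell})\,2\log2>1 .
\end{equation}

For a probability density $g$ with respect to the uniform law on a cube $\{\pm1\}^r$, let $\Ent(g)=\E[g\log g]$. Then $\Ent(g)\le\Var(g)$. If $|g-1|\le t<1$, Taylor's theorem for $x\log x$ at $x=1$ gives
\begin{equation}\label{eq:taylor}
\frac{\Var(g)}{2(1+t)}\le\Ent(g)\le\frac{\Var(g)}{2(1-t)} .
\end{equation}
The functions $\chi_J(x)=\prod_{i\in J}x_i$ are orthonormal under the uniform law.

\emph{Part (a):} The equality $\cR_j=\cC_j$ is Theorem \ref{th:causal}. Let $j\le k$, and take a law in $\cP$ for the $j$-fold product that shows $(R,0,D_0)\in\cR_j$. It satisfies \eqref{eq:map}. Fix $u$ of positive probability. For nonempty $J\subseteq\{1,\dots,j\}$, put $f_J=\E[\chi_J(X^j)|U=u]$, and let $\alpha=\max_J|f_J|$. All sums over $J$ below exclude the empty set. Let $Q_Y$ be the output law for a uniform input, and define
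\[
\Lambda_Y(u)=\KL(P_{Y^j|U=u}\|Q_Y^j),\qquad\Lambda_S(u)=\KL(P_{\hat S^j|U=u}\|P_S^j).
\]
The vector $L^j$ and both erasure patterns are independent of $(U,X^j,G^j)$. Let $O$ be the set of positions at which $Y$ is not erased. Then
\[
\Lambda_Y(u)=\E_O\Big[\Ent\Big(1+\sum_{J\subseteq O}f_J\chi_J\Big)\Big],\qquad
\Lambda_S(u)=\E_{L^j}\big[\KL(P_{\hat N^j|U=u,L^j}\|\mathrm{uniform})\big].
\]
Note also that $\E[\chi_J(G^j)|U=u]=2^{-|J|}f_J$. We claim that $\Lambda_Y(u)<\Lambda_S(u)$ whenever $\alpha>0$.

\emph{Case 1: $0<\alpha\le2^{-k}\delta$.} To bound $\Lambda_S(u)$ from below, keep only the coordinates in $O'=\{i:L_i=1\}$. On these coordinates $\hat N_i=G_i$, so their density is $1+\sum_{J\subseteq O'}2^{-|J|}f_J\chi_J$. This density and those in the formula for $\Lambda_Y(u)$ are within $2^k\alpha\le\delta$ of $1$. By \eqref{eq:taylor},
\[
\Lambda_Y(u)\le\frac{\sum_J\eta^{|J|}f_J^2}{2(1-\delta)},\qquad\Lambda_S(u)\ge\frac{\sum_J(p/4)^{|J|}f_J^2}{2(1+\delta)} .
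\]
The claim follows from $\eta^{|J|}\le(1-2\delta)(p/4)^{|J|}$ and $(1-2\delta)(1+\delta)<1-\delta$.

\emph{Case 2: $\alpha>2^{-k}\delta=k2^{k+2}\theta$.} Since $\eta<2^{-4k-3}$,
\[
\Lambda_Y(u)\le\sum_J\eta^{|J|}f_J^2\le2^k\eta\alpha^2<2^{-3k-3}\alpha^2 .
\]
Choose $J$ with $|f_J|=\alpha$. The event that all $L_i$ are zero has probability at least $1-kp\ge1/2$. Given this event and $U=u$, \eqref{eq:map} shows that $\hat N^j\ne G^j$ with probability at most $k\theta$. The conditional mean of $\chi_J(\hat N^j)$ therefore has absolute value at least $2^{-k}\alpha-2k\theta\ge2^{-k-1}\alpha$. By data processing and $\phi(t)\ge t^2/2$,
\[
\Lambda_S(u)\ge\tfrac14(2^{-k-1}\alpha)^2=2^{-2k-4}\alpha^2\ge2^{-3k-3}\alpha^2 .
\]
This proves the claim.

If $\alpha=0$, then $\Lambda_Y(u)=0\le\Lambda_S(u)$. The distribution constraint and $R_c=0$ give
\[
\E[\Lambda_S(U)]=I(U;\hat S^j)\le I(U;Y^j)\le\E[\Lambda_Y(U)].
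\]
By the claim, $\alpha=0$ for every $u$ of positive probability. Hence $I(U;Y^j)=0$ and $R=0$.

\emph{Part (b):} We give a law for the $\ell$-fold product. Write $\chi=\chi_{\{1,\dots,\ell\}}$. Let $X^\ell$ be uniform and let $U=\chi(X^\ell)$. The receiver learns $U$ if none of its symbols is erased, and otherwise it learns nothing about $U$. Thus $I(U;Y^\ell)=\eta^\ell\log2$.

The estimator sets $\hat L^\ell=L^\ell$ and forms $\hat N^\ell$ in two steps. First, it replaces each erased $G_i$ by an independent sample from $P_{G|X}(\cdot|X_i)$. Given $U$, $L^\ell$ and the erasure pattern, the resulting vector has density $1+2^{-\ell}U\chi$. In particular, any $\ell-1$ of its coordinates are uniform. Second, the estimator looks at the first index $i$ with $L_i=0$. If this index exists and $G_i$ was erased, it resets coordinate $i$ so that the product of all coordinates is $-U$.

Only erased positions are changed, so \eqref{eq:map} holds and the distortion is $D_0$. Given $U$ and any value of $L^\ell$ that contains a zero, $\hat N^\ell$ has density
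\[
(1-\theta)(1+2^{-\ell}U\chi)+\theta(1-U\chi)=1,
\]
because $(1-\theta)2^{-\ell}=\theta$. If all $L_i$ equal one, the density is $1+2^{-\ell}U\chi$, which averages to $1$ over $U$. Hence $P_{\hat S^\ell}=P_S^\ell$. By \eqref{eq:taylor} and \eqref{eq:ell},
\[
I(U;\hat S^\ell)=p^\ell\phi(2^{-\ell})\le\frac{(p/4)^\ell}{2(1-2^{-\ell})}<\eta^\ell\log2=I(U;Y^\ell).
\]
Therefore $(\ell^{-1}\eta^\ell\log2,\,0,\,D_0)\in\cR_\ell\subseteq\cC$. \hfill$\square$

\end{document}
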